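# Rigid Templates, Section Volumes, and Minimax Rates up to Logarithms for General Optimal Transport Costs

Claude

*Autonomous unpublished manuscript*

**Keywords:** optimal transport; minimax estimation; general costs; convex costs; rigid templates; Macbeath regions; moment matching; mixed-scale phase diagrams.

## Abstract

We consider estimation of the optimal transport cost $T_c(P,Q)$ from $N$ observations of each of two arbitrary laws. We determine the minimax absolute risk, up to logarithmic factors, for *every continuous cost on a product of compact metric spaces*.

The answer depends on one combinatorial function. Let $D(t)$ be the largest size of a matching in which every reassignment costs at least $t$ extra per reassigned point. The minimax risk and the worst-case risk of the plug-in estimator both lie within a factor $C(\log N)^{3/2}$ of
$$\sup_{0<t\le \operatorname{osc}c}\ t\sqrt{1\wedge D(t)/N},$$
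where $C$ is an absolute constant. Thus there is no such cost for which direct estimation improves the worst-case plug-in risk by a power of $N$.

We then compute $D$, up to logarithms, for *every convex cost* $h(y-x)$ on $[0,1]^d$, with no smoothness or curvature assumption. It is governed by the volumes of the convex sets $\{u:\ h(v+u)+h(v-u)-2h(v)\le t\}$.

For $h=\|\cdot\|_q^p$ with $1\le q\le2$, $p\ge1$ and $d\ge2$, the rate up to logarithms is $N^{-1/(\kappa\vee2)}$, where
$$\kappa=\max\Big\{\frac dp,\ \frac{d-1}{q}+\frac12\Big\}.$$
When $q<p\wedge2$ and $d\ge5$, this is polynomially faster than the known Hölder bound. We also obtain phase diagrams on separated cubes, and the rate for $C^2$ convex costs whose Hessian has variable rank. The exact powers of the logarithm in the minimax risk are not determined.

## 1 Introduction

Let $\mathcal X,\mathcal Y$ be compact metric spaces, and let $c:\mathcal X\times\mathcal Y\to\mathbb R$ be continuous. For $P\in\mathcal P(\mathcal X)$ and $Q\in\mathcal P(\mathcal Y)$, put
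$$T_c(P,Q):=\min_{\pi\in\Pi(P,Q)}\int c\,d\pi .$$
We observe independent samples
$$X_1,\dots,X_N\overset{\text{i.i.d.}}{\sim}P,\qquad Y_1,\dots,Y_N\overset{\text{i.i.d.}}{\sim}Q,$$
with empirical measures $P_N,Q_N$. How does the difficulty of estimating $T_c(P,Q)$ depend on the cost? And how much can be gained over the plug-in estimator $T_c(P_N,Q_N)$?

Existing upper bounds use the smoothness of $c$, and existing lower bounds use its curvature. They agree when the two have the same order in every direction, as for Euclidean powers [5, 11, 13, 15]. They need not agree for other costs, including the squared $\ell_1$ and $\ell_\infty$ distances.

Our starting point is the manuscript [1], which studies the Euclidean problem through explicit subclasses. Among them are *matched templates*: families of source–target pairs in which a cost gap forces each source to go to its own target. Its Conjecture 20.4 proposes that hard instances need a growing number of such regions, plausibly of order $N\log N$. We show that, for a suitable notion of gap, the size of the largest template governs the risk for every cost.

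**Theorem (Informal main theorem).**

(a) *For every continuous cost on compact metric spaces, the minimax risk and the worst-case plug-in risk are determined, within a factor $C(\log N)^{3/2}$, by the maximal sizes $D(t)$ of templates with gap $t$. A template with gap $t$ and at least $N\log N$ pairs forces minimax risk at least $t/C$.*

(b) *If $c(x,y)=h(y-x)$ on $[0,1]^d\times[0,1]^d$, with $h:\mathbb R^d\to\mathbb R$ convex, then up to logarithms*
$$D(t)\approx\sup_{v\in(-1,1)^d}\frac{|K_v|}{|\{u\in K_v:\ h(v+u)+h(v-u)-2h(v)\le t\}|},$$
*where $K_v=\{u:\ v\pm u\in[-1,1]^d\}$ and $|\cdot|$ denotes volume.*

The precise statements are Theorems 5.3 and 6.3.

The main difficulty in (a) is the lower bound. An arbitrary cost has no symmetry and no triangle inequality, so moving mass between two sites may be cheap in one direction and expensive in the other. We extract many pairs that are cheap in one direction. We then match the moments of two priors, one of which uses only that direction.

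Part (b) rests on two convexity inequalities. The first shows that translated packings are rigid templates. The second shows that every rigid template produces disjoint convex bodies around its midpoints.

### Structure of the paper

(1) Section 2 fixes notation and reviews earlier work.

(2) Section 3 introduces rigid templates.

(3) Sections 4 and 5 prove the lower and upper bounds for arbitrary costs.

(4) Section 6 proves the volume formula for convex costs.

(5) Sections 7 and 8 apply it to powers of norms and to degenerate smooth costs.

(6) Section 9 lists the questions that we leave open.

## 2 The known envelopes

Throughout, $N\ge3$, logarithms are natural, and
$$\omega:=\operatorname{osc}c=\max c-\min c>0 .$$
Define
$$\mathfrak M_N:=\inf_{\widehat T}\sup_{P,Q}\mathbb E|\widehat T-T_c(P,Q)|,\qquad 
\mathfrak E_N:=\sup_{P,Q}\mathbb E|T_c(P_N,Q_N)-T_c(P,Q)|,$$
where the suprema run over $\mathcal P(\mathcal X)\times\mathcal P(\mathcal Y)$. Up to and including Theorem 5.3, all implied constants are absolute.

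For the quadratic cost and $d\ge5$, Chizat et al. [5] proved $\mathfrak E_N=O(N^{-2/d})$. Manole and Niles-Weed [13] obtained $N^{-\alpha/d}$ for convex translation-invariant costs of Hölder class $\alpha\le2$. For $\|y-x\|_q^p$ this gives $N^{-(2\wedge p\wedge q)/d}$. Under an additional growth condition of the same order $\alpha$, they proved the minimax lower bound $(N\log N)^{-\alpha/d}$, extending the argument of Niles-Weed and Rigollet [15].

Hundrieser, Staudt and Munk [8] showed that upper bounds adapt to the simpler of the two ground spaces. Kato and Wang [11] found, up to logarithms, the dependence of the Euclidean minimax rate on a lower bound for $W_p(P,Q)$.

**Remark 2.1 (Origin of the tools).** Moment matching is a standard method for nonsmooth functionals [3, 9, 17]. One-sided and asymmetric versions appear in [4, 10]. The function $D(t)$ is a quantitative form of tropical rank [6], and it dominates the fat-shattering dimension of the $c$-concave functions. Our entropy bound is therefore close to the general theorems of [14, 16]. We prove it directly by a leave-one-out argument in the style of [7]. The sections in Section 6 are projections of Macbeath regions of the epigraph of $h$; see [2] for these regions. Midpoints of transported pairs are used for Euclidean costs in [11]. No result of [1] is used in our proofs.

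## 3 Rigid templates

**Definition 3.1 (Rigid template).** Let $t>0$. A family $(x_i,y_i)_{i\le M}$ in $\mathcal X\times\mathcal Y$ is *$t$-rigid* if every permutation $\sigma$ satisfies
$$\sum_i c(x_i,y_{\sigma(i)})\ge\sum_i c(x_i,y_i)+t\,\#\{i:\sigma(i)\ne i\}.$$
Let $D(t)\ge1$ be the largest size of such a family, and put
$$\Phi_N:=\sup_{0<t\le\omega}t\sqrt{1\wedge D(t)/N}.$$

Taking a transposition gives
$$c(x_i,y_j)+c(x_j,y_i)-c(x_i,y_i)-c(x_j,y_j)\ge2t\qquad(i\ne j).\tag{3.1}$$
Hence the $x_i$ are distinct, and so are the $y_i$. It also follows that $D(t)=1$ for $t>\omega$ and, by uniform continuity, that $D(t)<\infty$. Exchanging $\mathcal X$ and $\mathcal Y$ does not change $D$.

**Lemma 3.2 (Reduced costs).** *A family is $t$-rigid if and only if there are numbers $f_i,g_i$ such that $R_{ij}:=c(x_i,y_j)-f_i-g_j$ satisfies*
$$R_{ii}=0,\qquad R_{ij}\ge t\quad(i\ne j).$$
*In that case $(f_i)$ and $(g_i)$ have oscillation at most $\omega$.*

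*Proof.* Sufficiency follows by summing along a permutation.

For necessity, give the arc $i\to j$, $i\neq j$, the length $\ell_{ij}=c(x_i,y_j)-c(x_j,y_j)-t$. By rigidity, no directed cycle has negative length. Let $f_i$ be the least length of a path starting at $i$, allowing the empty path, and put $g_j=c(x_j,y_j)-f_j$. The inequality $f_i\le\ell_{ij}+f_j$ says that $R_{ij}\ge t$.

Finally, $f_i-f_j\le c(x_i,y_j)-c(x_j,y_j)\le\omega$, and likewise for $g$. □

For $P=\sum p_i\delta_{x_i}$ and $Q=\sum q_i\delta_{y_i}$, the lemma gives
$$T_c(P,Q)=\sum_ip_if_i+\sum_iq_ig_i+G(p,q),\tag{3.2}$$
where
$$G(p,q):=\min_{\pi\in\Pi(p,q)}\sum_{i,j}\pi_{ij}R_{ij}\ \ge\ t\,\mathrm{TV}(p,q).$$

**Proposition 3.3 (Two elementary lower bounds).** *One has $\mathfrak M_N\gtrsim\omega/\sqrt N$ and $\mathfrak E_N\gtrsim\Phi_N$.*

*Proof.* After exchanging the two spaces if necessary, there are $x,x',y$ with $|c(x,y)-c(x',y)|\ge\omega/2$. Take $Q=\delta_y$ and let $P$ be supported on $\{x,x'\}$. Then $T_c$ is an affine function of a Bernoulli parameter, with slope at least $\omega/2$ in absolute value. This proves the first bound.

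For the second, fix $t\le\omega$ and put $M=D(t)\wedge N$. The case $M=1$ is covered by the first bound. Otherwise let $p=q$ be uniform on a $t$-rigid family of size $M$. By (3.2), the plug-in bias is at least
$$t\,\mathbb E\,\mathrm{TV}(\widehat p,\widehat q)=\frac{tM}{2N}\,\mathbb E|B-B'|,$$
where $B,B'$ are independent $\mathrm{Bin}(N,1/M)$ variables. Their difference has variance $s^2\ge N/M\ge1$ and fourth moment at most $3s^4+s^2\le4s^4$. Hölder's inequality gives $\mathbb E|B-B'|\ge s/2$. The bias is therefore at least $\frac t4\sqrt{M/N}$. □

## 4 A minimax lower bound from one-sided pairs

### 4.1 The priors

**Lemma 4.1 (One-sided moment matching).** *Let $\varepsilon=10^{-4}$, let $k\ge1$ be an integer, and put $\eta=\varepsilon/k^2$. There are probability measures $\nu_0$ on $[0,1]$ and $\nu_1$ on $[-\eta,1]$, with equal moments up to order $k$, such that*
$$\int s\,d\nu_0(s)\le8\varepsilon\eta,\qquad \nu_1(\{-\eta,\eta\})\ge\tfrac12 .$$

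*Proof.* Let $r$ be a polynomial of degree less than $k$, and let $\|r\|$ be its supremum norm on $[\eta,1]$. Markov's polynomial inequality gives $\|r^{(j)}\|\le(4k^2)^j\|r\|$. Expanding at $\eta$,
$$|r(-\eta)-r(\eta)|\le(e^{8\varepsilon}-1)\|r\|\le16\varepsilon\|r\|.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\rho$ on $[\eta,1]$, of total variation at most $8\varepsilon\eta$, such that
$$\int r\,d\rho=\frac\eta2\big(r(\eta)-r(-\eta)\big)$$
for all such $r$.

Put $\mu=\int s^{-1}(\delta_s-\delta_0)\,d\rho(s)$. Its positive and negative parts have the same mass, which is at most $8\varepsilon$. Moreover $\int s\,d\mu_+\le8\varepsilon\eta$. For a polynomial $\phi(s)=\phi(0)+sr(s)$ of degree at most $k$,
$$\int\phi\,d\mu=\int r\,d\rho=\tfrac12\big(\phi(\eta)+\phi(-\eta)\big)-\phi(0).$$
Thus $\delta_0+\mu_+$ and $\frac12(\delta_\eta+\delta_{-\eta})+\mu_-$ have equal moments up to order $k$. Divide both by their common mass, which lies in $[1,2]$. □

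### 4.2 The lower bound

Put
$$\Gamma_N(M):=1\wedge\max\Big\{\frac{M}{N\log N},\ \sqrt{\frac{M}{N\log^3N}}\Big\}.$$

**Theorem 4.2 (Lower bound for every cost).** *For $0<t\le\omega$,*
$$\mathfrak M_N\gtrsim t\,\Gamma_N(D(t)).$$

*Proof.* **Step 1: extracting pairs.** Start with $M=D(t)\wedge N^2$, so that $\Gamma_N(M)=\Gamma_N(D(t))$. As long as $M\ge160$ and $D(2t)\ge M/2$, replace $(t,M)$ by $(2t,\lceil M/2\rceil)$. This preserves $M\le D(t)$ and $t\le\omega$, and it does not decrease $t\,\Gamma_N(M)$.

If the procedure stops with $M<160$, or if $N<10$, the bound $\mathfrak M_N\gtrsim\omega/\sqrt N$ suffices. We may therefore assume
$$N\ge10,\qquad 160\le M\le D(t)\wedge N^2,\qquad D(2t)<M/2 .$$

Take a $t$-rigid family of size $M$, with reduced costs $R_{ij}$. Choose a maximal collection of disjoint ordered pairs $(i_l,j_l)$, $l\le m$, of distinct indices with $R_{i_lj_l}<2t$. By Lemma 3.2, the unused indices form a $2t$-rigid family. Hence $M-2m<M/2$, and $m>M/4\ge40$.

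**Step 2: the two hypotheses.** Set
$$k=\lceil10\log N\rceil,\qquad\lambda=\frac{8N}m,\qquad L=\frac1{24}\max\{k,\sqrt{k\lambda}\}.$$
With $\eta$ as in Lemma 4.1, put
$$a=\min\{1/\eta,\ L/\lambda\},\qquad\gamma=a\eta .$$
Then $\gamma\le1$ and $\gamma\gtrsim\Gamma_N(M)$.

Under hypothesis $H_b$, $b\in\{0,1\}$, draw $\theta_1/a,\dots,\theta_m/a$ independently from $\nu_b$. Note that $\theta_l\ge-1$. Define
$$\widetilde p_{i_l}=\widetilde q_{j_l}=\frac{1+\theta_l}{2m},\qquad \widetilde p_{j_l}=\widetilde q_{i_l}=\frac1{2m},$$
and give the unused indices weight zero. The two vectors have the same mass $Z$, and
$$\tfrac12\le Z\le1+u,\qquad u:=\frac1{2m}\sum_l|\theta_l|.$$
Let $p=\widetilde p/Z$ and $q=\widetilde q/Z$. Then $\mathrm{TV}(p,q)=u/Z$.

Under $H_0$, every $\theta_l$ is nonnegative and $Z\ge1$. Sending the excess at $x_{i_l}$ to $y_{j_l}$ gives $G(p,q)\le2tu$. Since $\mathbb Eu\le4\varepsilon\gamma$, Markov's inequality shows that, with probability at least $0.9$,
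$$G(p,q)\le80\varepsilon t\gamma=t\gamma/125 .\tag{4.1}$$

Under $H_1$, Chebyshev's inequality shows that at least $m/4$ of the $|\theta_l|$ equal $\gamma$, with probability at least $1-4/m\ge0.9$. On that event $u\ge\gamma/8$, and
$$G(p,q)\ge\frac{tu}{1+u}\ge t\gamma/9 .\tag{4.2}$$

**Step 3: indistinguishability.** Observe independent Poisson counts with means $8N\widetilde p_i$ and $8N\widetilde q_i$. Adding the source count at $i_l$ to the target count at $j_l$ gives a sufficient statistic for $\theta$. Its coordinates are independent with laws $\mathrm{Poi}(\lambda(1+\theta_l))$.

Put $\lambda_0=\lambda+L$, and let $\Lambda_\xi$ be the density of $\mathrm{Poi}(\lambda_0+\xi)$ with respect to $\mathrm{Poi}(\lambda_0)$. Under $\mathrm{Poi}(\lambda_0)$,
$$\mathbb E\,\Lambda_\xi\Lambda_{\xi'}=e^{\xi\xi'/\lambda_0}.$$
In our model $\xi=\lambda\theta_l-L$, so $|\xi|\le2L$. Also $4L^2/\lambda_0\le k/6$. The first $k$ moments of $\xi$ agree under the two hypotheses. The squared $L^2$ distance between the two mixture densities is therefore
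$$\sum_{j>k}\frac{(\mathbb E_1\xi^j-\mathbb E_0\xi^j)^2}{j!\,\lambda_0^j}\le4\sum_{j>k}\Big(\frac{ek}{6j}\Big)^j\le4\cdot2^{-k}.$$
Thus one coordinate contributes at most $2^{-k/2}$ in total variation. The laws of all the counts under $H_0$ and $H_1$ are at distance at most $m2^{-k/2}\le1/N$.

**Step 4: testing.** Let $\widehat T$ have worst-case risk $\mathcal R$. Subtracting the empirical means of $f$ and $g$ in (3.2) gives an estimator $\widehat G$ of $G$, with risk at most $\mathcal R'=\mathcal R+\omega/\sqrt N$.

Each Poisson sample has expected size at least $4N$. By Chebyshev's inequality, both contain at least $N$ points except with probability at most $8/(9N)$. On that event, ordering them at random and keeping the first $N$ points gives samples from $p$ and $q$.

Apply $\widehat G$, and compare it with the midpoint of the bounds (4.1) and (4.2). These bounds differ by more than $t\gamma/10$. Adding the two error probabilities and using Step 3,
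$$1-\frac1N\le0.2+\frac{16}{9N}+\frac{40\,\mathcal R'}{t\gamma}.$$
Hence $\mathcal R'\ge t\gamma/80$. Proposition 3.3 gives $\mathcal R'\lesssim\mathcal R$, which completes the proof. □

## 5 The plug-in estimator and the general theorem

### 5.1 Entropy of the potentials

Let $\mathcal F$ consist of the functions
$$f(x)=\min_{y}\{c(x,y)-g(y)\},\qquad g\in C(\mathcal Y),$$
normalized by $\max f=0$. They are equicontinuous and take values in $[-\omega,0]$. By Kantorovich duality,
$$|T_c(P_N,Q_N)-T_c(P,Q_N)|\le\sup_{f\in\mathcal F}\Big|\int f\,d(P_N-P)\Big|.\tag{5.1}$$
The symmetric inequality controls the replacement of $Q_N$ by $Q$. It is therefore enough to bound the right side of (5.1) in terms of $D$.

For a nonempty finite list $A$ of points of $\mathcal X$ and values $\phi$ on $A$, define
$$E_A\phi(x):=\min_y\Big\{c(x,y)+\max_{a\in A}\big(\phi(a)-c(a,y)\big)\Big\}.$$
The map $\phi\mapsto E_A\phi$ is $1$-Lipschitz in the supremum norm. If $f\in\mathcal F$ is generated by $g$, then $f(a)-c(a,y)\le-g(y)$, so $E_Af\le f$. Also $E_Af\ge f-2\omega$.

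Put
$$e_m^2:=\int_0^{2\omega}2t\Big(1\wedge\frac{D(t)}m\Big)dt .$$
Then $e_1=2\omega$, and $\sqrt m\,e_m$ is nondecreasing. In particular $e_m\le\sqrt2\,e_{2m}$.

**Lemma 5.1 (Prediction from a sample).** *Let $f\in\mathcal F$ and $\mu\in\mathcal P(\mathcal X)$, and let $A$ consist of $m$ independent draws from $\mu$. Then*
$$\mathbb E\|f-E_Af\|_{L^2(\mu)}^2\le e_m^2 .$$

*Proof.* Given $x_1,\dots,x_{m+1}$, let $A_i$ be the list with $x_i$ removed. Call $i$ *exposed* if $f(x_i)-E_{A_i}f(x_i)>t$. For such an $i$, choose $y_i$ attaining the minimum in $E_{A_i}f(x_i)$. Then
$$c(x_j,y_i)-f(x_j)>c(x_i,y_i)-f(x_i)+t\qquad(j\ne i).$$
By Lemma 3.2 the exposed pairs are $t$-rigid, so there are at most $D(t)$ of them. For an independent $X\sim\mu$, exchangeability gives
$$\mathbb P\big(f(X)-E_Af(X)>t\big)\le1\wedge\frac{D(t)}{m+1}.$$
Integrate against $2t\,dt$ over $[0,2\omega]$. □

**Lemma 5.2 (Uniform entropy).** *Let $m=2^J$ and $\mu\in\mathcal P(\mathcal X)$. A subset of $\mathcal F$ whose pairwise $L^2(\mu)$ distances exceed $16e_m$ has at most $2^{36m+1}$ elements.*

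*Proof.* Draw independent lists $A_0,\dots,A_J$ from $\mu$, where $A_j$ has length $2^j$. Write $s_j=e_{2^j}$. For $f\in\mathcal F$, set
$$\phi_j=s_j\lfloor f/s_j\rfloor\ \text{ on }A_j,\qquad \psi_0=0,\qquad\psi_{j+1}=E_{A_j}\phi_j .$$
The *code* of $f$ is the integer vector with entries
$$\lfloor f(a)/s_j\rfloor-\lfloor\psi_j(a)/s_j\rfloor,\qquad a\in A_j,\quad 0\le j\le J .$$
Given the lists, the code determines $\phi_0,\psi_1,\phi_1,\dots,\psi_{J+1}$ in turn.

Lemma 5.1 and the Lipschitz property give $\mathbb E\|f-\psi_{j+1}\|_{L^2(\mu)}\le2s_j$. Since $A_{j+1}$ is independent of $\psi_{j+1}$, each entry at a level $j\ge1$ has expected absolute value at most $1+2\sqrt2<4$. The entry at level zero has absolute value at most $1$. There are fewer than $2m$ entries. Hence, with probability at least $1/2$, the code has $\ell_1$ norm at most $32m$ and
$$\|f-\psi_{J+1}\|_{L^2(\mu)}\le8e_m .$$

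Given a finite separated set, some realization of the lists has both properties for at least half of its members. Those members have distinct codes. The number of possible codes is at most $2^{2m}\binom{34m}{2m}\le2^{36m}$. □

### 5.2 The general theorem

**Theorem 5.3 (Minimax risk for every continuous cost).** *There is an absolute constant $C$ such that, for every nonconstant continuous cost on a product of compact metric spaces and every $N\ge3$,*
$$\frac{\Phi_N}{C(\log N)^{3/2}}\le\mathfrak M_N\le\mathfrak E_N\le C(\log N)^{3/2}\,\Phi_N .$$
*Moreover $\mathfrak E_N\ge\Phi_N/C$, and $\mathfrak M_N\ge t/C$ whenever $D(t)\ge N\log N$.*

*Proof.* The lower bounds follow from Proposition 3.3 and Theorem 4.2.

For the upper bound, symmetrize (5.1). Chain in $L^2(P_N)$ along the nets of Lemma 5.2 with $2^j\le N$. The remainder after the last net is bounded by its radius. This gives
$$\mathfrak E_N\lesssim\sum_{j\ge0:\ 2^j\le N}e_{2^j}\sqrt{2^j/N}.\tag{5.2}$$
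Every term is at most $e_N$. Split the integral defining $e_N^2$ at $\omega/\sqrt N\le\Phi_N$ to obtain
$$e_N^2\le\frac{\omega^2}N+\int_{\omega/\sqrt N}^{2\omega}\frac{8\Phi_N^2}t\,dt\lesssim\Phi_N^2\log N .$$
The sum in (5.2) has $O(\log N)$ terms. □

**Corollary 5.4 (Polynomial growth).** *Suppose $D(t)\asymp t^{-\kappa}$ as $t\downarrow0$. With constants depending on the cost:*

(i) *if $\kappa<2$, then $\mathfrak M_N\asymp\mathfrak E_N\asymp N^{-1/2}$;*

(ii) *if $\kappa=2$, then $N^{-1/2}\lesssim\mathfrak M_N\le\mathfrak E_N\lesssim N^{-1/2}(\log N)^{3/2}$;*

(iii) *if $\kappa>2$, then $(N\log N)^{-1/\kappa}\lesssim\mathfrak M_N\le\mathfrak E_N\asymp N^{-1/\kappa}$.*

*The upper bounds need only $D(t)\lesssim t^{-\kappa}$.*

*Proof.* The lower bounds and (ii) follow from Theorem 5.3 and Proposition 3.3. In (iii), $e_m\lesssim m^{-1/\kappa}$, so (5.2) is bounded by a geometric sum.

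For (i) we use [14, Theorem 1]. It states that a class bounded by $1$ has $L^2(\mu)$ covering numbers at most $(2/t)^{C\,\mathrm{fat}(t/C)}$, for $0<t<1$ and every probability measure $\mu$. Here $\mathrm{fat}(t)$ is the largest number of points $x_i$, with levels $r_i$, having the following property: for every subset, some function in the class is at most $r_i$ on that subset and at least $r_i+t$ off it.

For such points and the class $\mathcal F$, take the function belonging to the subset $\{x_j\}$. Let $y_j$ attain its defining minimum at $x_j$. Then
$$c(x_i,y_j)-r_i\ge c(x_j,y_j)-r_j+t\qquad(i\ne j).$$
Thus $\mathrm{fat}(t)\le D(t)$ by Lemma 3.2. Dudley's entropy integral converges when $\kappa<2$, which gives (i). □

**Remark 5.5.** If $c$ is a metric, then (3.1) and the triangle inequality show that $D(t)$ is exactly its $t$-packing number. For the discrete metric on $N$ points, $\Phi_N=1$, whereas $\mathfrak M_N\lesssim(\log N)^{-1/2}$ by [9]. Some logarithmic loss in Theorem 5.3 is therefore necessary.

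## 6 A volume formula for every convex cost

From now on $\mathcal X=\mathcal Y=I:=[0,1]^d$ and $c(x,y)=h(y-x)$, where $h:\mathbb R^d\to\mathbb R$ is convex. Let $\Lambda$ be its Lipschitz constant on $[-1,1]^d$ for the $\ell_\infty$ norm, so that $\omega\le2\Lambda$. Put
$$\Delta(v,u):=h(v+u)+h(v-u)-2h(v).$$
As a function of $u$, this is even and convex, and it vanishes at zero.

For $v\in(-1,1)^d$, define
$$K_v:=\prod_{l=1}^d\big[-(1-|v_l|),\,1-|v_l|\big],\qquad S(v,t):=\{u\in K_v:\Delta(v,u)\le t\},$$
and set
$$V(t):=\sup_{v\in(-1,1)^d}\frac{|K_v|}{|S(v,t)|}.$$
We also use a version that ignores the boundary:
$$\overline S(v,t):=\{u\in[-1,1]^d:\Delta(v,u)\le t\},\qquad \overline V(t):=\sup_{v\in[-1,1]^d}|\overline S(v,t)|^{-1}.$$

### 6.1 Two convexity inequalities

**Lemma 6.1 (Quantitative Jensen inequality).** *If $(\alpha_i)$ is a finite probability vector and $\sum\alpha_iu_i=0$, then*
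$$\sum_i\alpha_ih(v+u_i)-h(v)\ge\min_i\Delta\Big(v,\frac{u_i}{d+1}\Big).$$

*Proof.* Let $B(u)=h(v+u)-h(v)$. We may replace $(\alpha_i)$ by a vertex of the constraint polytope that minimizes the left side. Such a vertex has at most $d+1$ nonzero entries, so we may assume $\alpha_1\ge1/(d+1)$. Convexity and $B(0)=0$ give
$$B(\alpha_1u_1)\le\alpha_1B(u_1),\qquad B(-\alpha_1u_1)=B\Big(\sum_{i\ne1}\alpha_iu_i\Big)\le\sum_{i\ne1}\alpha_iB(u_i).$$
Adding these, $\sum\alpha_iB(u_i)\ge\Delta(v,\alpha_1u_1)\ge\Delta(v,u_1/(d+1))$. □

**Lemma 6.2 (Crossing inequality).** *For $i=1,2$, put $v_i=y_i-x_i$ and $z_i=(x_i+y_i)/2$. If $z_1+u_1/2=z_2+u_2/2$, then*
$$h(y_2-x_1)+h(y_1-x_2)-h(v_1)-h(v_2)\le\tfrac12\Delta(v_1,u_1)+\tfrac12\Delta(v_2,u_2).$$

*Proof.* Call the common point $w$. Then $2(w-x_i)=v_i+u_i$ and $2(y_i-w)=v_i-u_i$. Hence
$$y_2-x_1=\tfrac12(v_1+u_1)+\tfrac12(v_2-u_2),\qquad y_1-x_2=\tfrac12(v_2+u_2)+\tfrac12(v_1-u_1).$$
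Apply convexity to both expressions and add. □

### 6.2 The formula

**Theorem 6.3 (Template size and section volume).** *For every convex $h$ and $0<t\le\omega$,*
$$(2d+2)^{-d}\,V(t)\le D(t)\le2^d\Big(1+\log\frac{8\Lambda}t\Big)^dV(t).\tag{6.1}$$
*Also,*
$$D(t)\le4^d\,\overline V(t).\tag{6.2}$$

*Proof.* **The lower bound.** Fix $v$. The box $I\cap(I-v)$ is a translate of $\frac12K_v$. Choose a maximal family $x_1,\dots,x_M$ in it whose pairwise differences lie outside $(d+1)S(v,t)$. The translates $x_i+(d+1)S(v,t)$ cover the box, so
$$M(d+1)^d|S(v,t)|\ge2^{-d}|K_v| .$$

Put $y_i=x_i+v$. Every nonzero difference $u=x_j-x_i$ lies in $K_v$, and hence satisfies $\Delta(v,u/(d+1))>t$. For a permutation $\sigma$, the nonzero vectors $x_{\sigma(i)}-x_i$ sum to zero. Lemma 6.1 with equal weights shows that the family is $t$-rigid.

**The bound (6.2).** Take a $t$-rigid family of size $M$, with displacements $v_i$ and midpoints $z_i$. By (3.1) and Lemma 6.2, the sets $z_i+\frac12\overline S(v_i,t)$ are disjoint. They lie in $[-\frac12,\frac32]^d$, and each has volume at least $2^{-d}/\overline V(t)$. This proves (6.2).

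**The upper bound in (6.1).** Put $\tau=t/(8\Lambda)\le1/4$. Contract all points of a $t$-rigid family towards the center $o$ of $I$ by the factor $1-\tau$. Each cost changes by at most $\Lambda\tau$, so the left side of (3.1) remains at least $3t/2$.

Let $v_i,z_i$ refer to the contracted pairs. Every half-width of $K_{v_i}$ is at least $\tau$, and $z_i-o\in\frac12K_{v_i}$. By Lemma 6.2, the sets
$$A_i:=z_i-o+\tfrac12S(v_i,t)\subset K_{v_i}$$
are disjoint.

The function $\chi(w)=\prod_l\big(2(|w_l|\vee\tau)\big)^{-1}$ is at least $1/|K_{v_i}|$ on $K_{v_i}$. Therefore
$$\frac M{2^dV(t)}\le\sum_i\frac{|A_i|}{|K_{v_i}|}\le\int_{[-1,1]^d}\chi=\Big(1+\log\frac1\tau\Big)^d .\qquad\square$$

**Corollary 6.4 (Minimax risk for every convex cost).** *Let*
$$\Psi_N:=\sup_{0<t\le\omega}t\sqrt{1\wedge V(t)/N}.$$
*Then*
$$\frac{\Psi_N}{(\log N)^{3/2}}\lesssim_d\mathfrak M_N\le\mathfrak E_N\lesssim_d\Psi_N(\log N)^{3/2}\Big(\log\frac{24\Lambda N}\omega\Big)^{d/2}.$$

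*Proof.* Values $t\le\omega/\sqrt N$ contribute at most $\omega/\sqrt N\le\Psi_N$ to $\Phi_N$. Apply (6.1) and Theorem 5.3. □

**Discussion 6.5 (Translations are extremal).** A rigid template may combine many different displacements. Theorem 6.3 shows that this increases its size by at most a power of a logarithm. For every convex cost, the worst-case rate is therefore attained, up to logarithms, by reweighting one finite set and its translate.

## 7 Powers of norms

Let $d\ge2$, $p\ge1$ and $\beta\in[1,2]$. In this section constants may depend on $d$, $p$ and the norm. We consider two conditions.

- **(U)** $\|v+u\|+\|v-u\|-2\lesssim\|u\|^\beta$ whenever $\|v\|=1$ and $\|u\|\le1$.
- **(L)** There are a unit vector $v_0$ and a linear hyperplane $E\not\ni v_0$ such that $\|v_0+u\|-1\gtrsim\|u\|^\beta$ for all small $u\in E$.

Every norm satisfies (U) with $\beta=1$. The norm $\ell_q$ satisfies both conditions with
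$$\beta=q\wedge2\quad(1\le q<\infty),\qquad\beta=1\quad(q=\infty).$$
Here (U) is the classical bound on the modulus of smoothness [12, §1.e]. For (L), take $E=v_0^\perp$, with $v_0$ a coordinate vector if $q\le2$, and $v_0$ proportional to $(1,\dots,1)$ if $q>2$.

Write
$$\kappa_0:=\frac{d-1}\beta+\frac12 .$$

**Lemma 7.1 (Second differences).** *Let $h=\|\cdot\|^p$. Under (U), for $\|v\|=1$ and $\|u\|,|\lambda|\le1/2$,*
$$\Delta(v,u)\lesssim\|u\|^\beta,\qquad\Delta(v,\lambda v)\lesssim(p-1)\lambda^2 .\tag{7.1}$$
*Under (L), for small $\lambda$ and small $u\in E$,*
$$\Delta(v_0,\lambda v_0+u)\gtrsim(p-1)\lambda^2+\|u\|^\beta .\tag{7.2}$$

*Proof.* Write $\|v\pm u\|=1+a_\pm$, so that $|a_\pm|\le\|u\|$. The inequality $(1+a)^p\le1+pa+Ca^2$ and (U) give the first bound. The second follows from
$$(1+\lambda)^p+(1-\lambda)^p-2\asymp(p-1)\lambda^2 .$$
By (L) and homogeneity, $\|(1\pm\lambda)v_0\pm u\|\ge1\pm\lambda+\|u\|^\beta/C$. Raising these two inequalities to the power $p$ and adding gives (7.2). □

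### 7.1 The unrestricted class

**Theorem 7.2 (The exponent of a norm power).** *Let $h=\|\cdot\|^p$ and $\kappa=\max\{d/p,\kappa_0\}$. Under (U), $D(t)\lesssim t^{-\kappa}$ as $t\downarrow0$. Under (U) and (L), $D(t)\asymp t^{-\kappa}$, and Corollary 5.4 applies.*

*Proof.* Let $v\in[-1,1]^d$ and $r=\|v\|$. If $r^p\le t$, then $\overline S(v,t)$ contains a ball of radius $t^{1/p}/C$.

Otherwise put $\tau=t/r^p<1$. By (7.1) and homogeneity, the section contains a centered ball of radius $r\tau^{1/\beta}/C$ and the points $\pm\tau^{1/2}v/C$. By convexity,
$$|\overline S(v,t)|\gtrsim r^d\tau^{\kappa_0}=r^{d-p\kappa_0}t^{\kappa_0}\gtrsim\min\{t^{d/p},t^{\kappa_0}\},$$
because $t^{1/p}<r\le C$. Now (6.2) gives the upper bound.

For the lower bound, $|S(0,t)|\lesssim t^{d/p}$. This suffices when $p=1$. If $p>1$, let $v$ be a fixed positive multiple of $v_0$ in $(-1,1)^d$. By (7.2), the part of $S(v,t)$ in a fixed small ball lies in
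$$\{\lambda v_0+u:\ |\lambda|\le Ct^{1/2},\ u\in E,\ \|u\|\le Ct^{1/\beta}\}.$$
For small $t$, convexity places the whole section in this set. Hence $|S(v,t)|\lesssim t^{\kappa_0}$, and (6.1) applies. □

**Corollary 7.3 (Improvement on the Hölder exponent).** *For the costs $\|y-x\|_1^2$ and $\|y-x\|_\infty^2$ on $[0,1]^d$ with $d\ge3$,*
$$(N\log N)^{-2/(2d-1)}\lesssim\mathfrak M_N\le\mathfrak E_N\asymp N^{-2/(2d-1)} .$$
*For $d=2$, both risks have order $N^{-1/2}$. For the $p$-th power of an arbitrary norm, with $p>1$ and $d\ge3$,*
$$\mathfrak E_N\lesssim N^{-1/\max\{d/p,\ d-1/2\}} .$$

*Proof.* Apply Theorem 7.2 and Corollary 5.4 with $\beta=1$. □

These costs need not be differentiable, and their Lipschitz regularity alone gives only $N^{-1/d}$. The improvement comes from smoothness in the radial direction, even though that direction varies with the displacement.

### 7.2 A mixed-scale phase diagram

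**Theorem 7.4 (Two separated cubes).** *Assume (U), (L) and $d-1>2\beta$. There is $s_0>0$ with the following property. For $0<s\le s_0r$, the minimax absolute risk for $W_p$, computed with the norm $\|\cdot\|$, on $\mathcal P(sI)\times\mathcal P(rv_0+sI)$ lies within a factor $C(\log N)^{3/2}$ of*
$$sN^{-1/2}+r\Big(\frac sr\Big)^{\beta}N^{-\beta/(d-1)}+\mathbf 1_{\{p>1\}}\,r\Big(\frac sr\Big)^{d/\kappa_0}N^{-1/\kappa_0}.$$

*Proof.* Put $\alpha=s/r$. After rescaling, $W_p=rT_c^{1/p}$ for the convex cost $h(v)=\|v_0+\alpha v\|^p$ on the unit cube. For small $s_0$, the values of $T_c$ lie in $[2^{-p},2^p]$. Clipping estimators shows that the minimax risk for $W_p$ is comparable to $r\,\mathfrak M_N$. Also $\omega\asymp\alpha$, and we may assume $\omega\le1$.

For $0<t\le\omega$, put $a=1\wedge(t^{1/\beta}/\alpha)$. Put $b=1\wedge(t^{1/2}/\alpha)$ if $p>1$, and $b=1$ if $p=1$.

By (7.1), every $\overline S(v,t)$ contains a centered ball of radius $a/C$ and a centered segment of length $b/C$. By (7.2), $|S(0,t)|\lesssim a^{d-1}b$. Theorem 6.3 gives
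$$D(t)\asymp a^{1-d}b^{-1}=\max\big\{1,\ \alpha^{d-1}t^{-(d-1)/\beta},\ \mathbf 1_{\{p>1\}}\alpha^dt^{-\kappa_0}\big\}.$$
Both $(d-1)/\beta$ and $\kappa_0$ exceed $2$. Consequently
$$\Phi_N\asymp\alpha N^{-1/2}+\alpha^\beta N^{-\beta/(d-1)}+\mathbf 1_{\{p>1\}}(\alpha^d/N)^{1/\kappa_0}.$$
The constants in Theorem 5.3 do not depend on $\alpha$, so the claim follows. □

**Remark 7.5.** For the Euclidean norm, $d\ge6$ and $p>1$, this recovers, up to logarithms, the two phases $sN^{-1/2}$ and $(s^2/r)N^{-2/d}$ of [1, Section 15]. For $p=1$, the case raised in [1, Remark 14.5], the second exponent becomes $2/(d-1)$. If $1<\beta<2$, $p>1$ and $d$ is large, there are three phases. If $\beta=1$, there is no parametric phase.

## 8 Smooth convex costs of variable rank

**Theorem 8.1 (The maximal rank determines the exponent).** *Let $1\le k\le d$, and let $h$ be convex. Suppose that on an open neighborhood of $[-1,1]^d$, $h$ is $C^2$ and $\operatorname{rank}\nabla^2h\le k$. Suppose also that the rank equals $k$ at some point of $(-1,1)^d$. Then $D(t)\asymp t^{-k/2}$ as $t\downarrow0$. In particular, for $k\ge5$,*
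$$(N\log N)^{-2/k}\lesssim\mathfrak M_N\le\mathfrak E_N\asymp N^{-2/k}.$$

*Proof.* Let $v$ be an interior point of rank $k$, and let $E$ be the range of $\nabla^2h(v)$. For small $t$, the set $S(v,t)\cap E$ has diameter $O(\sqrt t)$. By symmetry and convexity, so does every slice of $S(v,t)$ parallel to $E$. Thus $|S(v,t)|\lesssim t^{k/2}$, and (6.1) gives the lower bound on $D$.

For the upper bound, choose $\rho\in(0,1]$ such that the closed $\rho$-neighborhood of the cube lies in the given open set. Fix $v\in[-1,1]^d$. We claim that every $(k+1)$-dimensional subspace $F$ contains a vector $u$ with
$$\|u\|_2=\frac\rho{d+1},\qquad\Delta(v,u)=0 .$$

Suppose not. Then for some $\eta>0$, we have $\Delta(v,u/(d+1))\ge\eta$ on the sphere $\Sigma=\{u\in F:\|u\|_2=\rho\}$. Let $B(u)=h(v+u)-h(v)$. By Lemma 6.1, the convex envelope of $B|_\Sigma$ is at least $\eta$ at the origin. A subgradient $b$ of that envelope at the origin satisfies $B(u)\ge\eta+b\cdot u$ on $\Sigma$. The function
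$$B(u)-b\cdot u-\frac{\eta}{2\rho^2}\|u\|_2^2$$
is therefore positive on $\Sigma$ and zero at the origin. It has an interior minimum in the ball of $F$ bounded by $\Sigma$. At that point $\nabla^2h$ is positive definite on $F$, contradicting the rank bound. This proves the claim.

Applying the claim in successive orthogonal complements gives $d-k$ orthogonal vectors of length $\rho/(d+1)$ in $\overline S(v,t)$. For small $t$, that section also contains a centered ball of radius $\sqrt t/C$. Its volume is therefore $\gtrsim t^{k/2}$, uniformly in $v$. Apply (6.2) and Corollary 5.4. □

**Remark 8.2 (Rank does not suffice for general costs).** Choose disjoint slabs in $I$, the $j$-th of thickness $\asymp j^{-2}$. For large $j$, place in the $j$-th slab $M_j\asymp j^{-2}2^{jd}$ disjointly supported copies $\varphi_{j\nu}$ of a smooth bump, with height $1$ and width $2^{-j}$. Put $t_j=4^{-j}/j$ and
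$$c(x,y)=-\sum_jt_j\sum_\nu\varphi_{j\nu}(x)\varphi_{j\nu}(y).$$
The summands have disjoint supports and $C^2$ norms $O(1/j)$. Hence $c\in C^2$, and its mixed Hessian has rank at most one everywhere.

Pairing each bump center in the $j$-th slab with itself gives a $t_j$-rigid family. Theorem 5.3 then yields $\mathfrak M_N\ge N^{-2/d-o(1)}$. By contrast, convex costs of rank one are estimable at the parametric rate.

## 9 What remains open?

**Discussion 9.1.** Theorem 5.3 identifies the risk up to logarithms for every continuous cost on compact spaces. Corollary 6.4 makes it explicit for convex translation-invariant costs on the cube. Three questions are not settled here.

(a) We do not determine the logarithmic factors in the minimax risk. In particular, Corollary 5.4(iii) retains the gap between $N$ and $N\log N$ studied in [1, 15].

(b) We treat equal sample sizes and unrestricted laws. The lower bound uses discrete measures, so it does not apply to classes of smooth densities.

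(c) We have no volume formula for $D(t)$ for general smooth costs. It would be interesting to know whether Theorem 8.1 extends to real-analytic costs, with $k$ the maximal rank of the mixed Hessian.

## References

[1] *Diagonal exact theory, shrinking matched-template phase diagrams, and finite-template classes for high-dimensional Wasserstein distance estimation.* Manuscript.

[2] I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35:274–291, 1988.

[3] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39:1012–1041, 2011.

[4] C. L. Canonne, A. Jain, G. Kamath, and J. Li. The price of tolerance in distribution testing. arXiv:2106.13414, 2021.

[5] L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, and G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. *Advances in Neural Information Processing Systems*, 33, 2020.

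[6] M. Develin, F. Santos, and B. Sturmfels. On the rank of a tropical matrix. In *Combinatorial and Computational Geometry*, MSRI Publications 52, pages 213–242, 2005.

[7] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115:248–292, 1994.

[8] S. Hundrieser, T. Staudt, and A. Munk. Empirical optimal transport between different measures adapts to lower complexity. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 60, 2024. arXiv:2202.10434.

[9] J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 64:6672–6706, 2018.

[10] A. Juditsky and A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics*, 30:498–527, 2002.

[11] K. Kato and B. Wang. Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713, 2026.

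[12] J. Lindenstrauss and L. Tzafriri. *Classical Banach Spaces II.* Springer, 1979.

[13] T. Manole and J. Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. *Annals of Applied Probability*, 34, 2024. arXiv:2106.13181.

[14] S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Inventiones Mathematicae*, 152:37–55, 2003.

[15] J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 28:2663–2688, 2022.

[16] M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Annals of Mathematics*, 164:603–648, 2006.

[17] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47:857–883, 2019.
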